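\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\FDR}{\mathrm{FDR}}

\begin{document}

\title{The Cost of Adapting BH to One- and Two-Way Classified Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data-adaptive grouped Benjamini--Hochberg procedures of Nandi and Sarkar (2018) divide the level $\alpha$ among groups according to how many $p$-values in each group fall below a cutoff $\lambda$. The groups therefore compete: a small $p$-value in one makes rejection harder in the others. We ask what this competition costs. We show that all three procedures can exceed their false discovery rate (FDR) level under independence, contrary to the theorems stated for them, and we determine by how much. The FDR is always below $2\alpha$, and for none of the three can the constant $2$ be lowered. For the one-way procedure we find the exact worst-case inflation factor as $\alpha\to0$, as a function of $\kappa=\alpha(1-\lambda)/\lambda$. It equals $3/2$ for $\kappa\le2$ and then increases to $2$. At any fixed level, the one-way procedure fails whenever $\lambda<(1-\alpha)/(2-\alpha)$, and the two-way procedure with several hypotheses per cell fails for every $\lambda$. On the positive side, when the non-null $p$-values have concave distribution functions and $\kappa<1$, the one-way procedure has FDR at most $\alpha/(1-\kappa)$ in finite samples.
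\end{abstract}

\section{Introduction}

When hypotheses come in groups, the procedure of Benjamini and Hochberg (1995), BH for short, can be improved by favoring the groups that are rich in signals. The oracle grouped BH (GBH) procedure of Hu, Zhao and Zhou (2010) does this in two ways. It corrects for the proportion of true nulls within each group, and it gives each group a share of the level proportional to its number of signals. Nandi and Sarkar (2018) estimated both ingredients from the numbers of $p$-values below a cutoff $\lambda$, and extended the construction to hypotheses classified by rows and columns. Their Theorems 2, 4 and 6 state that the three resulting procedures control the FDR under independence.

Estimating the shares differs in kind from estimating a null proportion. The shares are fractions of a fixed total, so lowering a $p$-value can remove discoveries elsewhere. The known finite-sample theory for weighted BH with estimated weights avoids this difficulty in one of two ways. Sarkar (2008), Blanchard and Roquain (2009) and Bogomolov and Nandi (2025) require every weight to be monotone in every $p$-value. Li and Barber (2019), Ignatiadis and Huber (2021) and Zhao and Zhou (2024) allow other weights, but censor the procedure by forbidding rejections above a cutoff. The procedures of Nandi and Sarkar (2018) are neither monotone nor censored. Their proofs invoke the theorem for monotone weights, but check monotonicity only within a hypothesis's own group. In the later work of Nandi and Sarkar (2021) and Bogomolov and Nandi (2025) the shares are fixed in advance. Those weights are monotone, and our counterexamples do not apply to them.

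It is known that specially constructed data-dependent weights can break BH; see the supplement of Ignatiadis and Huber (2021) and Appendix A of Sengupta and Janson (2026). For the GBH procedures with estimated shares, we know of neither an earlier counterexample nor a valid finite-sample bound.

The goal of this article is to find how large their FDR can be. Section 2 gives two exact expressions for the FDR and deduces the bound $(2-\lambda)\alpha$ for a general class of uncensored, non-monotone weights. Section 3 treats one-way classification. It determines the worst-case inflation at small levels and the order of the excess in large groups, and it shows that concave alternatives remove almost all of the inflation when $\lambda$ is large compared with $\alpha$. Section 4 treats two-way classification. Section 5 gives an example with FDR above $0.061$ at level $0.05$, and Section 6 lists what remains open.

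\section{Preliminaries and Basic Identities}

We test $N$ hypotheses with $p$-values $P_1,\ldots,P_N$, and $I_0$ indexes the true nulls. The FDR is the expected proportion of true nulls among the rejections, the proportion being $0$ when nothing is rejected. Throughout, $\alpha,\lambda\in(0,1)$,
\[
\kappa=\alpha(1-\lambda)/\lambda ,
\]
and we make the same assumption as Nandi and Sarkar (2018).

\begin{assump}
The $p$-values are mutually independent, and $P_i\sim U(0,1)$ for $i\in I_0$.
\end{assump}

It is convenient to replace the weight $\hat w_j$ that multiplies $P_j$ by the \emph{slope} $t_j=\alpha/(N\hat w_j)$.

\begin{defn}
Given slopes $t_j\ge0$, say that $P_j$ is counted at $r$ if $P_j\le t_jr$. Let $R$ be the largest $r\ge0$ at which at least $r$ of the $p$-values are counted. The weighted BH procedure rejects the hypotheses whose $p$-values are counted at $R$.
\end{defn}

By maximality, exactly $R$ of the $p$-values are counted at $R$, whether $r$ ranges over the integers or the reals.

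Suppose there are $m\ge2$ groups. Let $A_g$ and $U_g$ be the numbers of $p$-values in group $g$ that lie in $[0,\lambda]$ and $(\lambda,1]$, and put $A=\sum_gA_g$ and $T=A+m-1$. The data-adaptive One-Way GBH gives every member of group $g$ the slope
\begin{equation}\label{one}
t_g=\frac{\alpha(1-\lambda)\,p_g}{U_g+1}=\frac{\lambda\kappa\,p_g}{U_g+1},
\qquad p_g=\frac{A_g}{T}.
\end{equation}
Here $p_g$ is the estimated share of the group.

For a layout with $m\ge2$ rows and $n\ge2$ columns, write $O_D=A_D/(U_D+1)$, where $D$ is a row $g\cdot$, a column $\cdot h$ or a cell $gh$. Let $n_{g\cdot}$ and $n_{\cdot h}$ be the row and column sizes. The data-adaptive Two-Way GBH$_1$, for one hypothesis per cell, and Two-Way GBH$_{>1}$, for several, use respectively
\begin{align}
t_{gh}&=\frac{\lambda\kappa}{2}\left\{\frac{O_{g\cdot}}{A+m-1}+\frac{O_{\cdot h}}{A+n-1}\right\},\label{twoa}\\
t_{gh}&=\frac{\lambda\kappa}{4}\left\{\frac{O_{g\cdot}}{A+m-1}+\frac{O_{\cdot h}}{A+n-1}
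+\frac{n_{g\cdot}}{N}\frac{O_{gh}}{A_{g\cdot}+n-1}+\frac{n_{\cdot h}}{N}\frac{O_{gh}}{A_{\cdot h}+m-1}\right\}.\label{twob}
\end{align}
These are equations (6), (11) and (16) of Nandi and Sarkar (2018). From now on we omit the qualifier ``data-adaptive''.

All these slopes depend on the data only through the indicators $I(P_j\le\lambda)$. For such slopes, let $\mathbf t^{i+}$ and $\mathbf t^{i-}$ be the slope vectors obtained by placing $P_i$ in $[0,\lambda]$ and in $(\lambda,1]$, and let $t_i^+$ and $t_i^-$ be their $i$th entries. Let $r_i^\pm\ge1$ be the largest $r$ at which at least $r-1$ of the other $p$-values are counted under $\mathbf t^{i\pm}$. None of these quantities depends on $P_i$. Put
\[
B=\sum_{i\in I_0}E(t_i^+).
\]

In (\ref{one}), moving a $p$-value of group $g$ from above $\lambda$ to below it changes $t_g$ into
\[
t_g^+=\frac{\lambda\kappa(A_g+1)}{U_g(T+1)}\ge t_g ,
\]
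and multiplies the slope of every other group by
\[
\theta=T/(T+1)<1 .
\]
This factor is the source of the non-monotonicity. It does not affect the following computation of Nandi and Sarkar (2018).

\begin{result}\label{budget}
All three procedures satisfy $t_i^-\le t_i^+$ and $B\le\alpha$. For the One-Way GBH,
\begin{equation}\label{B}
B=\alpha\,E\sum_gf_g\,\frac{A_g+1}{T+1},
\end{equation}
where $f_g$ is the proportion of nulls among the $U_g$ $p$-values of group $g$ above $\lambda$, and $f_g=0$ if $U_g=0$.
\end{result}

Indeed, $E(t_i^+)=E\{I(P_i>\lambda)t_i^+\}/(1-\lambda)$ for $i\in I_0$. This gives (\ref{B}), and $B\le\alpha$ because $\sum_g(A_g+1)=T+1$. The vectors (\ref{twoa}) and (\ref{twob}) are fixed convex combinations of one-way slope vectors, some of them formed within a single row or column and extended by zero. They therefore inherit both inequalities.

The next lemma applies the usual leave-one-out argument for step-up procedures (see, e.g., Sarkar, 2008) separately on the two sides of $\lambda$.

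\begin{lemma}\label{ident}
Suppose the slopes depend on the data only through the indicators $I(P_j\le\lambda)$. Then
\begin{equation}\label{C}
\FDR=\sum_{i\in I_0}E(C_i),\qquad
C_i=\min\Big(t_i^+,\frac{\lambda}{r_i^+}\Big)+\Big\{\min\Big(t_i^-,\frac1{r_i^-}\Big)-\frac{\lambda}{r_i^-}\Big\}_+ ,
\end{equation}
and, with $\sigma_i=\max(t_iR,\lambda)$,
\begin{equation}\label{X}
\FDR=B+E\sum_{i\in I_0}t_i\left\{\frac{I(P_i\le\sigma_i)}{\sigma_i}-\frac{I(P_i\le\lambda)}{\lambda}\right\}.
\end{equation}
If also $t_i^-\le t_i^+$ for all $i\in I_0$ and $B\le\alpha$, then $\FDR\le(2-\lambda)\alpha$.
\end{lemma}

\noindent\textbf{Proof.}
Fix the other $p$-values and the side of $\lambda$ on which $P_i$ lies. With the corresponding sign, $R\le r_i^\pm$, and equality holds if $P_i\le t_i^\pm r_i^\pm$. So hypothesis $i$ is rejected exactly when $P_i\le t_i^\pm r_i^\pm$, and then $R=r_i^\pm$. Integrating $I(i\text{ rejected})/R$ over $P_i\in[0,\lambda]$ and $P_i\in(\lambda,1]$ gives the two terms of $C_i$.

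When $P_i>\lambda$, the summand in (\ref{X}) is $I(i\text{ rejected})/R$. When $P_i\le\lambda$ we have $\sigma_i=\max(t_i^+r_i^+,\lambda)$, so the integral of the summand over this range is $\min(t_i^+,\lambda/r_i^+)-t_i^+$. This proves (\ref{X}). The last claim follows from $C_i\le t_i^++(1-\lambda)t_i^-$. \hfill$\square$

\begin{remark}\label{small}\rm
Formula (\ref{C}) shows how inflation arises. If $r_i^-$ is large and $r_i^+$ is small, then $C_i$ is close to $t_i^++t_i^-$, so the slope is spent twice.

At small levels this is easy to evaluate. Fix $\kappa$ and a layout in which every non-null $p$-value is a constant multiple of $\lambda$. Let $\lambda\to0$, so that $\alpha\sim\lambda\kappa$. The slopes (\ref{one})--(\ref{twob}) are at most $\lambda\kappa$, so eventually $t_i^-r_i^-<1$. With probability tending to one, the nulls other than $P_i$ exceed $\lambda(1+\kappa N)$, and so lie above $\lambda$ and are not counted at any $r\le N$. Hence $\liminf\FDR/\alpha\ge\sum_{i\in I_0}C_i/(\lambda\kappa)$, where each $C_i/\lambda$ is given its constant value on that event.
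\end{remark}

At a fixed level we use a different device, which applies to (\ref{one}) and (\ref{twob}). Number the cells $c=1,\ldots,d$, the cells being the groups in the one-way case. Let cell $c$ contain $\lfloor\nu_cL\rfloor$ nulls and $\lfloor a_cL\rfloor$ non-nulls, where $\nu_c>0$, $a_c\ge0$, $a_2>0$ and $L\to\infty$. Suppose that no non-null $p$-value exceeds $\lambda$, and let $K_c$ be the number of null $p$-values of cell $c$ in $[0,\lambda]$. Uniformly for $K/L$ near $k^\circ=\lambda\nu$, we have $Lt_c=\varphi_c(K/L)+O(1/L)$. The functions $\varphi_c$ are obtained by dropping the additive constants $1$, $m-1$ and $n-1$ from the slopes. They are smooth and positive near $k^\circ$, and they satisfy
\begin{equation}\label{norm}
\sum_c(\nu_c-k_c)\varphi_c(k)=\alpha(1-\lambda).
\end{equation}
Define
\[
\gamma=\frac{\sum_ca_c}{1-\alpha},\qquad \tau_c=\gamma\varphi_c(k^\circ),\qquad
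\beta=\frac{\tau_1}{1-\lambda}+(1-\alpha)\gamma\,\frac{\partial\log\varphi_2}{\partial k_1}(k^\circ).
\]

\begin{lemma}\label{edge}
Suppose that $\lambda<\tau_1<1$, that $\tau_c<\lambda$ for $c\ne1$, and that $\beta<0$. Let the non-null $p$-values equal $\tau_2$ in cell $2$ and $0$ elsewhere. Then $\sqrt L\,(\FDR-\alpha)$ converges to a positive limit.
\end{lemma}

The proof is in the Appendix. The non-nulls of cell $2$ sit on their limiting rejection threshold, and $\beta<0$ means that extra small $p$-values in cell $1$ make their rejection less likely.

\section{One-Way Grouped BH Procedure: The Cost of Estimating the Shares}

Two of our upper bounds start from the same inequality. Let $\rho\ge1$ be the largest $r$ at which at least $r-1$ of all the $p$-values are counted. Exactly $\rho-1$ are counted at $\rho$. If $P_i>\lambda$ lies in group $g$, then $r_i^-\le\rho$, and so $C_i\le t_g^++e_i$, where
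\[
e_i=(t_g-\lambda/\rho)_+-(t_g^+-\lambda/r_i^+)_+ .
\]
Since $C_i$ does not depend on $P_i$, it follows that
\begin{equation}\label{start}
\FDR\le B+\frac1{1-\lambda}\,E\sum_{i\in I_0:\,P_i>\lambda}e_i .
\end{equation}
Call group $g$ \emph{active} if $t_g\rho>\lambda$, that is, if
\begin{equation}\label{active}
U_g+1<\kappa\,p_g\,\rho .
\end{equation}
Only in an active group can $e_i$ be positive, or a $p$-value above $\lambda$ be counted at $\rho$.

\subsection{Arbitrary Alternatives}

Let $\FDR^*(\alpha,\lambda)$ be the supremum of the FDR of the One-Way GBH over all numbers and sizes of groups, all sets $I_0$ and all non-null distributions. Define
\[
\Gamma(\kappa)=\max_{0\le s\le1}\Big\{2(1-s)-\tfrac12(1-s)^2(1-\kappa s)_+\Big\}.
\]
Elementary calculus gives $\Gamma(\kappa)=3/2$ for $\kappa\le2$, $\Gamma(\kappa)>3/2$ for $\kappa>2$, and $\Gamma(\kappa)=2-2/\kappa$ for $\kappa\ge3+2\sqrt2$.

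\begin{theorem}\label{main}
For all $\alpha$ and $\lambda$,
\[
\FDR^*(\alpha,\lambda)\le\alpha\,\Gamma(\kappa)+\alpha^2/2 .
\]
If $\alpha\to0$ with $\kappa>0$ fixed, then $\FDR^*(\alpha,\lambda)/\alpha\to\Gamma(\kappa)$.
\end{theorem}

\noindent\textbf{Proof.}
\emph{Upper bound.} For each outcome, label the groups so that $t_1\ge\cdots\ge t_m$, and put $Z_g=1+A_1+\cdots+A_g$. We claim that for $P_i>\lambda$ in group $g$,
\begin{equation}\label{ei}
e_i\le t_g(1-\theta Z_g/\rho)_+ .
\end{equation}
If $\theta t_gZ_g<\lambda$, this follows from $e_i\le(t_g-\lambda/\rho)_+$. Suppose instead that $\theta t_gZ_g\ge\lambda$. Under $\mathbf t^{i+}$, groups $1,\ldots,g$ have slopes at least $\theta t_g$, so all their $p$-values in $[0,\lambda]$ are counted at $Z_g$. Thus $r_i^+\ge Z_g$, and $e_i\le(\lambda/Z_g)(1-Z_g/\rho)_+$. This again gives (\ref{ei}).

Next we bound $\rho$. Put $s=\sum_g(1-f_g)p_g\in[0,1]$, and let $z\rho$ be the number of nulls above $\lambda$ that are counted at $\rho$. By (\ref{active}), at most $\kappa s\rho$ non-nulls above $\lambda$ are counted at $\rho$. Hence $\rho-1\le A+\kappa s\rho+z\rho$, which gives
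\[
b:=(1-\kappa s-z)_+\le(A+1)/\rho .
\]
Since $T\ge A+1$, we have $\theta\ge(A+1)/(A+2)$, and so
\[
\frac{\theta Z_g}{\rho}\ge\frac{bZ_g}{A+2}\ge\frac{b(Z_g-1)}{A+1}\ge b\sum_{h\le g}f_hp_h .
\]
Group $g$ has $f_gU_g$ nulls above $\lambda$, and $U_gt_g\le\alpha(1-\lambda)p_g$. As $\sum_gf_gp_g\le1-s$ and $b\le1$, (\ref{ei}) yields
\[
\frac1{1-\lambda}\sum_{i\in I_0:\,P_i>\lambda}e_i
\le\alpha\sum_gf_gp_g\Big(1-b\sum_{h\le g}f_hp_h\Big)
\le\alpha\int_0^{1-s}(1-by)\,dy .
\]
Also $B\le\alpha E(1-s)$ by (\ref{B}), because $(A_g+1)/(T+1)\ge p_g$. Substituting in (\ref{start}) and using $b\ge(1-\kappa s)_+-z$, we obtain
\[
\FDR\le\alpha\,E\big\{2(1-s)-\tfrac12b(1-s)^2\big\}\le\alpha\,\Gamma(\kappa)+\tfrac12\alpha E(z).
\]

It remains to bound $E(z)$. If a null $P_j>\lambda$ is counted at $\rho$, then $\rho$ equals the largest $r$ at which at least $r-2$ of the other $p$-values are counted under $\mathbf t^{j-}$. This number does not depend on $P_j$, so $P_j$ contributes at most $E(t_j^-)$ to $E(z)$. Thus $E(z)\le B\le\alpha$.

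\medskip
\emph{Lower bound.} We build a layout in which moving one null below $\lambda$ removes every other discovery. Fix an integer $k\ge1$ and numbers
\[
0<s<\min(1,1/\kappa),\qquad \kappa s<u<\frac{\kappa s}{1-\kappa s},\qquad 0<\epsilon<u .
\]
For large $L$ put $a=\lfloor(1-s)L/k\rfloor$, and form groups $0,1,\ldots,k$ as follows.
\begin{itemize}
\item Group $g\ge1$ has $a$ non-null $p$-values equal to $\lambda$, and $U_g=\lceil(1+\epsilon)\kappa ga^2/L\rceil$ nulls.
\item Group $0$ has $\lfloor sL\rfloor$ non-null $p$-values equal to $\lambda$, and $U_0=\lfloor uL\rfloor$ non-null $p$-values equal to $t_0M$.
\end{itemize}
Here $A=ka+\lfloor sL\rfloor$, $M=A+U_0+1$, and the slopes are computed from these counts. As $L\to\infty$,
\begin{align*}
\frac{t_0M}{\lambda}&\to\frac{\kappa s(1+u)}{u}>1, &
\frac{t_gM}{\lambda}&\to\frac{k(1+u)}{g(1-s)(1+\epsilon)}>1,\\
\frac{t_0(A+1)}{\lambda}&\to\frac{\kappa s}{u}<1, &
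\frac{t_g^+(ga+1)}{\lambda}&\to\frac1{1+\epsilon}<1,
\end{align*}
for $1\le g\le k$. These ratios depend on $\alpha$ and $\lambda$ only through $\kappa$. Fix $L$ so large that the four strict inequalities hold. The first shows that $t_0M>\lambda$, so the counts are as stated.

We evaluate $C_i$ as in Remark \ref{small}. By the first row of inequalities, all $M-1$ non-nulls are counted at $M$ under $\mathbf t^{i-}$. So $r_i^-=M$.

Under $\mathbf t^{i+}$ the slope of group $0$ is $\theta t_0<t_0$. The $p$-values equal to $t_0M$ are then not counted at any $r\le M$, so $r_i^+\le A+1$. By the third inequality, no member of group $0$ is counted at $r_i^+$. If $g\ge1$ were the last group with a non-null counted at $r_i^+$, we would have $r_i^+\le ga+1$, contradicting the fourth inequality. So $r_i^+=1$.

Consequently $C_i=t_g^++t_g-\lambda/M$ for every null of group $g$, and as $L\to\infty$,
\[
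\sum_{i\in I_0}\frac{C_i}{\lambda\kappa}\ \longrightarrow\ 2(1-s)-\frac{(1+\epsilon)(k+1)}{2k}\,\frac{(1-s)^2}{1+u}.
\]
Letting $\epsilon\to0$, $k\to\infty$ and $u\uparrow\kappa s/(1-\kappa s)$ gives $2(1-s)-\frac12(1-s)^2(1-\kappa s)$. The maximum defining $\Gamma(\kappa)$ is attained in $[0,\min(1,1/\kappa)]$, so $\liminf\FDR^*/\alpha\ge\Gamma(\kappa)$. \hfill$\square$

\subsection{Large Groups}

In the layouts above, few null $p$-values are expected below $\lambda$. When many are expected the excess becomes small, but it need not disappear.

\begin{theorem}\label{large}
Suppose that every group contains at least $n_0\ge1$ nulls. Then, for any number of groups, the One-Way GBH has
\[
\FDR\le\alpha\Big(1+\frac{3}{\lambda^2\sqrt{n_0}}\Big).
\]
If $\lambda<(1-\alpha)/(2-\alpha)$, there is $c=c(\alpha,\lambda)>0$ such that, for all large $n_0$, some layout of two groups with $n_0$ nulls each has $\FDR\ge\alpha+c/\sqrt{n_0}$.
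\end{theorem}

\noindent\textbf{Proof.}
Let group $g$ have $n_{g0}$ nulls, of which $V_g(x)$ are at most $x$. Put $D_g=\sup_{0\le x\le1}|V_g(x)-n_{g0}x|$. By (\ref{X}),
\[
\FDR\le\alpha+\frac2\lambda\sum_gE(t_gD_g).
\]
With everything else fixed, $p_g$ is a nonnegative, increasing and concave function of $V_g(\lambda)$. Let $\bar p_g$ be its value at $V_g(\lambda)=n_{g0}$, which is independent of the nulls of group $g$. Then $\bar p_gV_g(\lambda)/n_{g0}\le p_g\le\bar p_g$, so $\sum_gE(\bar p_g)\le1/\lambda$.

Put $Y_g=n_{g0}-V_g(\lambda)$, so that $t_g\le\alpha(1-\lambda)\bar p_g/(Y_g+1)$. The inequality $\Pr(D_g>x\sqrt{n_{g0}})\le2e^{-2x^2}$ (Massart, 1990) gives $E(D_g^2)\le n_{g0}$. Since $Y_g$ is binomial,
\[
E\frac1{(Y_g+1)^2}\le E\frac{2}{(Y_g+1)(Y_g+2)}\le\frac{2}{n_{g0}^2(1-\lambda)^2}.
\]
By the Cauchy--Schwarz inequality, $E(t_gD_g)\le\alpha E(\bar p_g)\sqrt{2/n_0}$. The first claim follows.

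For the second, apply Lemma \ref{edge} with $L=n_0$, $\nu_1=\nu_2=1$, $a_1=(\lambda+\epsilon)/\alpha-\lambda$ and $a_2=(\lambda-\epsilon)/\alpha-\lambda$. Here
\[
\varphi_g(k)=\frac{\alpha(1-\lambda)(a_g+k_g)}{(1-k_g)(a_1+a_2+k_1+k_2)},\qquad
\gamma=\frac{2\lambda}{\alpha}=a_1+a_2+2\lambda .
\]
Thus $\tau_1=\lambda+\epsilon$, $\tau_2=\lambda-\epsilon$ and $\beta=(\lambda+\epsilon)/(1-\lambda)-(1-\alpha)$. When $\lambda<(1-\alpha)/(2-\alpha)$, all conditions of the lemma hold for small $\epsilon>0$. \hfill$\square$

\medskip
At $\alpha=0.05$, the procedure therefore fails to control the FDR for every $\lambda\le0.487$.

\subsection{Concave Alternatives}

The counterexamples so far place non-null $p$-values at carefully chosen points. In standard one-sided problems with monotone likelihood ratio, non-null $p$-values instead have distribution functions that are concave on $[0,1]$. Whether this restriction helps depends on $\kappa$.

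\begin{theorem}\label{concave}
Consider the One-Way GBH when every non-null $p$-value has a concave distribution function.
\begin{enumerate}
\item[(a)] If $\kappa<1$, then $\FDR\le\alpha/(1-\kappa)$. In particular, with $\lambda=1/2$, running the procedure at level $\alpha/(1+\alpha)$ controls the FDR at $\alpha$ for all numbers and sizes of groups.
\item[(b)] For each $\epsilon>0$, if $\alpha$ and $1/\kappa$ are small enough, some such layout of two groups has $\FDR\ge(2-\epsilon)\alpha$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
(a) By Lemma \ref{ident} we may assume $\kappa<1/2$. Condition throughout on the indicators $I(P_j\le\lambda)$. The slopes are then constants, and the $p$-values remain independent. By (\ref{start}) it suffices to show that, conditionally,
\begin{equation}\label{goal}
\frac1{1-\lambda}\,E\sum_{i\in I_0:\,P_i>\lambda}e_i\le\frac{\alpha\kappa}{1-\kappa}.
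\end{equation}

Let $\delta\rho$ be the number of $p$-values above $\lambda$ that are counted at $\rho$. If no group is active, then $\delta=0$ and $\rho\le A+1\le T$. If some group is active, then (\ref{active}) gives $\delta\rho\le\kappa\rho A/T-1$, and so $\rho\le A+\kappa\rho$. In both cases $\rho\le T/(1-\kappa)$. Hence every active group satisfies
\begin{equation}\label{dense}
U_g+1<\kappa A_g/(1-\kappa).
\end{equation}
If $\kappa T<1$, this forces $U_g=0$ in every active group, so no $e_i$ is positive and (\ref{goal}) holds. Assume therefore that $\kappa T\ge1$. Then
\begin{equation}\label{kap}
1/T+\delta\le\kappa .
\end{equation}
This is clear when no group is active. Otherwise, since $A\le T-1$, the left side is at most $\kappa+(1-\kappa)/T-1/\rho\le\kappa$.

Let $\rho'$ be the largest $r$ such that at least $r-1$ of the $p$-values in $[0,\lambda]$ satisfy $P_j\le\theta t_jr$. Then $\rho'\le\rho$, and $\rho'\le r_i^+$ whenever $P_i>\lambda$. So for such $i$ in group $g$,
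\[
e_i\le\Delta_g:=\Big(t_g-\frac\lambda\rho\Big)_+-\Big(t_g-\frac{\lambda}{\theta\rho'}\Big)_+ .
\]
Note that $\Delta_g\ge0$, and that $\Delta_g=0$ unless $g$ is active.

Now take a $p$-value $P_j\le\lambda$ of group $g$, null or not, with conditional distribution function $F_j$. By concavity, the function $F_j(x)/x-1/\max(x,\lambda)$ is non-increasing on $(0,\infty)$; it vanishes for $x\ge\lambda$. Let $x\ge x'>0$ be the values of $t_g\rho$ and $\theta t_g\rho'$ when $P_j$ is replaced by $0$. As in Lemma \ref{ident}, $P_j\le t_g\rho$ exactly when $P_j\le x$, and then $t_g\rho=x$. Moreover $\max(t_g\rho,\lambda)=\max(x,\lambda)$ always. The same statements hold for $\theta t_g\rho'$ and $x'$. Therefore
\begin{align*}
E\left\{\frac{I(P_j\le\theta t_g\rho')}{\theta\rho'}-\frac{I(P_j\le t_g\rho)}{\rho}\right\}
&=t_g\,E\left\{\frac{F_j(x')}{x'}-\frac{F_j(x)}{x}\right\}\\
&\ge t_g\,E\left\{\frac1{\max(x',\lambda)}-\frac1{\max(x,\lambda)}\right\}=\frac{E(\Delta_g)}{\lambda}.
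\end{align*}
Summed over all $j$ with $P_j\le\lambda$, the random variables on the left equal
\[
\frac{\rho'-1}{\theta\rho'}-\Big(1-\frac1\rho-\delta\Big)\le\frac1\theta-1+\delta=\frac1T+\delta .
\]
By (\ref{kap}), $\sum_gA_gE(\Delta_g)\le\lambda\kappa=\alpha(1-\lambda)$. By (\ref{dense}), $U_g\Delta_g\le\kappa A_g\Delta_g/(1-\kappa)$. Together these give (\ref{goal}).

\medskip
(b) Fix positive integers $a$, $\ell$ and $M$. Group $1$ has $a$ non-null $p$-values equal to $0$, and $n_0=\lfloor\kappa\ell\rfloor$ nulls. Group $2$ has one non-null $p$-value equal to $0$, and $M$ non-null $p$-values uniform on $[0,c]$, where
\[
c=\frac{\lambda\kappa M}{(M+1)(a+2)}.
\]
Let $\alpha\to0$ and $\kappa\to\infty$, and fix a null $i$. Since $\lambda/c\to0$ and $n_0\lambda\to0$, the $M$ uniform $p$-values and the other nulls all exceed $\lambda$ with probability tending to one. On that event
\[
t_i^-\sim\frac{\lambda}{\ell}\,\frac{a}{a+2},\qquad t_i^+\sim\frac{\lambda}{\ell}\,\frac{a+1}{a+3},\qquad t_i^\pm\le\frac\alpha{n_0}.
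\]
The slope of group $2$ is $c/M$ under $\mathbf t^{i-}$ and $\theta c/M$ under $\mathbf t^{i+}$, where $\theta=(a+2)/(a+3)$.

If exactly $k\ge1$ other nulls are counted at $r_i^\pm$, then $r_i^\pm\le k(M+a+3)$, so these nulls are at most $k(M+a+3)\alpha/n_0$. By the inequality of Simes (1986), this happens for some $k$ with probability at most $(M+a+3)\alpha\to0$. Outside this event, $r_i^-=M+a+2$.

Also outside this event, $r_i^+>\ell$ requires that, for some integer $r>\ell$, at least $r-a-2$ of the $M$ uniform $p$-values be at most $\theta cr/M$. That count is binomial with mean at most $\theta r$. By Chernoff's bound and a union over $r$, the probability is at most some $\eta(a,\ell)$ that does not depend on $M$ and tends to $0$ as $\ell\to\infty$. When $r_i^+\le\ell$, we eventually have $C_i\ge t_i^++t_i^--\lambda/M$. Hence
\[
\liminf\frac{\FDR}{\alpha}\ge\{1-\eta(a,\ell)\}\Big(\frac{a+1}{a+3}+\frac a{a+2}-\frac\ell M\Big).
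\]
Taking $a$, then $\ell$, then $M$ large proves (b). \hfill$\square$

\section{Two-Way Grouped BH Procedures: Competition Among Rows and Columns}

The two-way slopes average several one-way slopes. This averaging does not improve the worst-case constant.

\subsection{One Hypothesis Per Cell}

\begin{theorem}\label{cellone}
The Two-Way GBH$_1$ has $\FDR\le(2-\lambda)\alpha$. The supremum of $\FDR/\alpha$ over $\alpha$, $\lambda$, layouts and non-null distributions equals $2$.
\end{theorem}

\noindent\textbf{Proof.}
The bound follows from Result \ref{budget} and Lemma \ref{ident}. For sharpness, fix $y>1$ and a large integer $L$, and put $a=L$, $b=L^2$ and $m=n=L^3$. Fill the array cyclically, so that each row and each column has $a$ non-null $p$-values equal to $0$, $b$ non-null $p$-values equal to some $c>\lambda$, and $m-a-b$ nulls. When all nulls exceed $\lambda$, every slope equals
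\[
t=\frac{\lambda\kappa\,a}{(m-a+1)(ma+m-1)}.
\]
Let $M-1=m(a+b)$ be the number of non-nulls. Put $c=tM$, and choose $\kappa$ so that $c=y\lambda$.

In the evaluation of Remark \ref{small}, $r_i^-=M$. Moving $P_i$ below $\lambda$ strictly lowers every slope outside its row and column, so the $p$-values equal to $c$ in those positions are not counted at any $r\le M$. Hence $r_i^+\le1+ma+2b$, which is at most $M/y=\lambda/t$ for large $L$. Therefore
\[
C_i\ge t+(t-\lambda/M)=(2-1/y)\,t .
\]
As $L\to\infty$, $|I_0|\,t/(\lambda\kappa)\to1$. Since $y$ is arbitrary, the supremum is $2$. \hfill$\square$

\subsection{Multiple Hypotheses Per Cell}

In (\ref{twob}), the cells of a row also compete with one another. This competition is strong when the row is small, and then no choice of $\lambda$ restores control.

\begin{theorem}\label{cellmany}
The Two-Way GBH$_{>1}$ has $\FDR\le(2-\lambda)\alpha$, and the supremum of $\FDR/\alpha$ equals $2$. Moreover, for every $\alpha,\lambda\in(0,1)$, there is a $2\times3$ layout with $\FDR>\alpha$.
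\end{theorem}

\noindent\textbf{Proof.}
The bound again follows from Result \ref{budget} and Lemma \ref{ident}. For sharpness, take $m=n=L$, and put in every cell $L$ non-null $p$-values equal to $0$, $L^2$ non-null $p$-values equal to $c$, and $L^3$ nulls. When all nulls exceed $\lambda$, the slopes have a common value $t$, and $|I_0|\,t/(\lambda\kappa)\to1$. Define $M$, $c$ and $\kappa$ as in Theorem \ref{cellone}, so that $M\sim L^4$. Moving $P_i$ below $\lambda$ again strictly lowers every slope outside its row and column. Thus $r_i^+\le1+3L^3=o(M)$, and the rest of that proof applies unchanged.

For the last claim we use Lemma \ref{edge}, with the pairs $(\nu_{gh},a_{gh})$ given by
\[
\begin{pmatrix}
(\eta^2,\ \eta^2x)&\big(\eta^2,\ \eta^2/(1-\lambda)\big)&(\eta,\ 0)\\[2pt]
(1,\ \delta)&(1,\ \delta)&(1,\ \delta)
\end{pmatrix}.
\]
Cells $(1,1)$ and $(1,2)$ are cells $1$ and $2$ of the lemma. For a row, column or cell $D$, put
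\[
q_D=\frac{\sum_{c\in D}(a_c+k_c)}{\sum_{c\in D}(a_c+\nu_c)},\qquad o_D=\frac{q_D}{1-q_D},
\]
and let $q$ be the same proportion for the whole array. With $\Lambda=\sum_c(a_c+\nu_c)$,
\[
\varphi_{gh}=\frac{\lambda\kappa}{4\Lambda}\,Q_{gh},\qquad
Q_{gh}=\frac{o_{g\cdot}+o_{\cdot h}}{q}+o_{gh}\Big(\frac1{q_{g\cdot}}+\frac1{q_{\cdot h}}\Big).
\]

Evaluate at $k^\circ$, and let $\eta\to0$ with $x$ and $\delta$ fixed. Then $q_{1\cdot}\to\lambda$, while $q$, $q_{2\cdot}$ and all $q_{\cdot h}$ tend to $\bar q=(\delta+\lambda)/(\delta+1)>\lambda$. Also $\gamma/\Lambda\to\delta/\{(1-\alpha)(1+\delta)\}$. The cell odds do not depend on $\eta$; in particular, $o_{11}=(x+\lambda)/(1-\lambda)$ and $o_{12}>(1-\lambda)^{-2}$.

It follows that each $\tau_{gh}$ has a limit, and that for fixed $x$ these limits tend to $0$ with $\delta$. Fix $\delta>0$ so that all six are below $\lambda$ when $x=0$. Only the limit of $\tau_{11}$ depends on $x$, and it is affine and strictly increasing in $x$. Fix $x$ so that it lies in $(\lambda,1)$.

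Finally, $Q_{12}$ depends on $k_{11}$ only through $q_{1\cdot}$ and $q$. The derivative of $q_{1\cdot}$ is asymptotic to $1/\eta$, and that of $q$ is bounded. Hence
\[
\eta\,\frac{\partial Q_{12}}{\partial k_{11}}(k^\circ)\ \longrightarrow\ \frac1{\bar q(1-\lambda)^2}-\frac{o_{12}}{\lambda^2}<0 .
\]
Since $Q_{12}$ and $\gamma$ have positive finite limits, $\beta\to-\infty$. Lemma \ref{edge} therefore applies for small $\eta$. \hfill$\square$

\section{An Example at the Conventional Level}

We now check by direct calculation that the inflation can be substantial at $\alpha=0.05$. Apply the One-Way GBH with $\lambda=0.45/n_0$. Group $1$ has eight non-null $p$-values equal to $0$, and $n_0$ nulls. Group $2$ has one non-null $p$-value equal to $0$, and $M$ non-null $p$-values equal to
\[
c=\frac{\alpha(1-\lambda)(M+10)}{10(M+1)}\approx0.005 .
\]
Let $n_0\to\infty$ and then $M\to\infty$. Fix a null $i$, and let $K$ be the number of other nulls in $[0,\lambda]$. This number is asymptotically Poisson with mean $0.45$.

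If $K=0$, then $r_i^-\ge M+10$, $t_i^-\sim0.04/n_0$ and $t_i^-N<1$. So the second term of $C_i$ is $\{0.04-o(1)\}/n_0$.

For the first term, condition on the indicators of the other $p$-values, with $K\le1$. Then $t_i^+\ge(1-\lambda)\lambda/11$. Under $\mathbf t^{i+}$, the $p$-values equal to $c$ are counted only at $r\ge1.1(M+10)$. For such an $r$ to equal $r_i^+$, at least $r/11-1$ nulls above $\lambda$ must be counted at $r$. Their count is binomial with mean at most $0.05r$, so by Chernoff's bound this has total probability $o(1)$.

Outside that event, $r_i^+\le\tilde r$, where $\tilde r$ is the largest $r$ at which at least $r-(10+K)$ of the other nulls above $\lambda$ are counted. The leave-one-out argument gives $E\{(\tilde r-10-K)/\tilde r\}\le(n_0-1-K)\,t_i^+\le0.05$. Since $10+K\le\min(11,\tilde r)$,
\[
E\min\Big(t_i^+,\frac{\lambda}{\tilde r}\Big)\ge\frac{(1-\lambda)\lambda}{11}\,E\frac{10+K}{\tilde r}\ge0.95\,\frac{(1-\lambda)\lambda}{11}.
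\]
Summing over the nulls, we get
\[
\liminf\FDR\ge e^{-0.45}\Big(0.04+1.45\times0.95\times\frac{0.45}{11}\Big)>0.061 .
\]

\section{Concluding Remarks}

Estimating the shares of the groups from the $p$-values being tested can inflate the FDR under independence, by a factor of up to $2$. By Lemma \ref{ident}, all three procedures control the FDR at $\alpha$ when run at level $\alpha/(2-\lambda)$. They also do so at level $\alpha$ if $p$-values above $\lambda$ are never counted, since the second term in (\ref{C}) then disappears. This is the known censoring device of Storey, Taylor and Siegmund (2004), Li and Barber (2019) and Ignatiadis and Huber (2021). Censoring can be dropped from the single-group procedure, whose weight is monotone. Our results show that it cannot simply be dropped here.

The size of the inflation depends on $\lambda$ relative to $\alpha$. For the One-Way GBH with $\lambda=1/2$, $\alpha=0.05$ and concave alternatives, the FDR is below $0.053$. Nandi and Sarkar (2018) suggest taking $\lambda<\alpha$ to guard against positive dependence. Theorem \ref{concave}(b) shows that a cutoff far below a small $\alpha$ can nearly double the FDR, even for independent $p$-values with concave distributions.

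Three questions remain open. First, the sharpness in Theorem \ref{main} is asymptotic, with $\alpha$ and $\lambda$ tending to $0$ together, and we do not know $\FDR^*(\alpha,\lambda)$ at fixed values. In particular, we have not decided whether the One-Way GBH controls the FDR when $\lambda\ge(1-\alpha)/(2-\alpha)$, a range that includes $\lambda=1/2$. Second, the factor $1/(1-\kappa)$ in Theorem \ref{concave}(a) may be removable for small $\kappa$. Third, we have no analogue of Theorem \ref{concave}(a) for the two-way procedures.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{edge}}

Let $V_c(x)$ be the number of nulls of cell $c$ that are at most $x$, and put
\[
G_c(x)=L^{-1/2}\{V_c(x)-\lfloor\nu_cL\rfloor x\},\qquad 0\le x\le1 .
\]
By Donsker's theorem, these processes are asymptotically equicontinuous and converge jointly to independent centered Gaussian processes $W_c$. Their covariances are $\mathrm{Cov}\{W_c(x),W_c(x')\}=\nu_cx(1-x')$ for $x\le x'$.

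By Massart's inequality, the suprema of the $|G_c|$ have bounded second moments, and the event that they are all at most $L^{1/4}$ fails with probability smaller than any power of $1/L$. The sum in (\ref{X}) is always $O(L)$, so we may work on this event. Every cell contains a null above $\lambda$ except with exponentially small probability, and no non-null exceeds $\lambda$. So (\ref{B}), applied to each one-way component, shows that $\alpha-B$ is exponentially small.

\medskip
\emph{The number of rejections.} Let $LH(y)$ be the number of $p$-values counted at $Ly$, minus $Ly$. The non-nulls of cell $2$ are counted exactly when $y\ge y_L:=\tau_2/(Lt_2)$, and $y_L=\gamma+o(1)$. Uniformly for bounded $y$,
\[
H(y)=\sum_c\nu_c\min\{\varphi_c(k^\circ)y,1\}+(1-\alpha)\gamma-y-a_2I(y<y_L)+o(1).
\]
By (\ref{norm}), $\sum_c\nu_c\varphi_c(k^\circ)=\alpha$. The first three terms thus form a strictly decreasing function, which equals $(1-\alpha)(\gamma-y)$ on $[0,\gamma]$ and slightly beyond. Let $J$ be the event $R/L\ge y_L$. Since $H(R/L)=0$,
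\[
R/L=\gamma+o(1)\ \text{ on }J,\qquad R/L=\gamma'+o(1)\ \text{ off }J,\qquad \gamma'=\gamma-\frac{a_2}{1-\alpha}.
\]

For large $L$, every cell other than cell $1$ therefore has $\sigma_i=\lambda$ and contributes nothing to the sum in (\ref{X}). In cell $1$, the common value $\sigma$ of the $\sigma_i$ is $\tau_1+o(1)$ on $J$ and $\tau'+o(1)$ off $J$, where $\tau'=\max\{\lambda,\gamma'\varphi_1(k^\circ)\}<\tau_1$. Multiplied by $\sqrt L$, the sum in (\ref{X}) equals
\begin{equation}\label{scaled}
Lt_1\left\{\frac{G_1(\sigma)}{\sigma}-\frac{G_1(\lambda)}{\lambda}\right\},
\end{equation}
which is uniformly integrable on our event.

\medskip
\emph{The event $J$.} By equicontinuity, uniformly for $y\ge y_L$ in any shrinking neighborhood of $\gamma$,
\[
\sqrt L\,H(y)=\sum_cG_c(\tau_c)+\sqrt L\Big\{(1-\alpha)\gamma-\Big(1-\sum_c\nu_cLt_c\Big)y\Big\}+o_P(1).
\]
The term in braces decreases in $y$. With $Y_L=\sqrt L\,H(y_L)$, it follows that $J$ implies $Y_L\ge-o_P(1)$. Conversely, $Y_L\ge0$ implies $J$. Define
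\[
\psi(k)=\Big\{\sum_c\nu_c\varphi_c(k)-1\Big\}\frac{\tau_2}{\varphi_2(k)} .
\]
At $y=y_L$, the term in braces in the expansion of $H$ is $\psi(K/L)-\psi(k^\circ)+O(1/L)$. By the delta method, $Y_L$ converges, jointly with the $G_c$, to
\[
Y=\sum_c\Big\{W_c(\tau_c)+\frac{\partial\psi}{\partial k_c}(k^\circ)\,W_c(\lambda)\Big\}.
\]
Differentiating (\ref{norm}) at $k^\circ$ gives $\sum_c\nu_c\,\partial\varphi_c/\partial k_1=\varphi_1/(1-\lambda)$. Hence $(\partial\psi/\partial k_1)(k^\circ)=\beta$.

\medskip
\emph{The limit.} Put $X=W_1(\tau_1)/\tau_1-W_1(\tau')/\tau'$. Since $\lambda\le\tau'<\tau_1$, we have $\mathrm{Cov}\{X,W_1(\tau_1)\}=0$, and
\[
\mathrm{Cov}(X,Y)=\beta\,\mathrm{Cov}\{X,W_1(\lambda)\}=\beta\,\nu_1\lambda\Big(\frac1{\tau_1}-\frac1{\tau'}\Big)>0 .
\]
In particular $Y$ is non-degenerate, so $I(J)$ converges, jointly with the $G_c$, to $I(Y>0)$. Thus (\ref{scaled}) converges in distribution to
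\[
\varphi_1(k^\circ)\left\{X\,I(Y>0)+\frac{W_1(\tau')}{\tau'}-\frac{W_1(\lambda)}{\lambda}\right\}.
\]
Taking expectations, and using that $(X,Y)$ is centered Gaussian,
\[
\sqrt L\,(\FDR-\alpha)\ \longrightarrow\ \varphi_1(k^\circ)\,\frac{\mathrm{Cov}(X,Y)}{\sqrt{2\pi\,\mathrm{Var}(Y)}}>0 .
\]
This proves the lemma. \hfill$\square$

\section*{References}
\begin{description}
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\item Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.
\item Bogomolov, M. and Nandi, S. (2025). Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444.
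\item Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. \emph{J. Amer. Statist. Assoc.} 105, 1215--1227.
\item Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 720--751.
\item Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B} 81, 45--74.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.
\item Nandi, S. and Sarkar, S. K. (2021). Controlling the false discovery rate in complex multi-way classified hypotheses. arXiv:2105.10839.
\item Sarkar, S. K. (2008). On methods controlling the false discovery rate. \emph{Sankhy\=a A} 70, 135--168.
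\item Sengupta, S. and Janson, L. (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.
\item Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.
\item Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
\item Zhao, H. and Zhou, H. (2024). $\tau$-censored weighted Benjamini--Hochberg procedures under independence. \emph{Biometrika} 111, 479--496.
\end{description}

\end{document}
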